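# Consistency Along a Graph Against an Opponent with Information Lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player in a repeated game may only keep his move or replace it by a neighbor in a given graph. We ask when he can have no regret against an opponent who sees his moves $k$ stages late. In games without redundant moves there are exactly two regimes. If the graph contains the best-reply skeleton of the game, external and conditional regret both vanish at a finite lag, at most five times the largest diameter of a best-reply set. Otherwise the optimal regret is of order $1/k$, and we compute the constant for generic games. On the $N$-dimensional hypercube the critical lag is $N/2+O(\sqrt N)$. We also show that the pairwise comparison strategy of Benaïm, Hofbauer, and Sorin, which motivates the question, does not have the consistency property stated for it.

*Key words:* consistency; conditional regret; approachability; information lag; smooth fictitious play; polytope diameter

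## 1. Introduction

Benaïm, Hofbauer, and Sorin [4], abbreviated BHS below, propose a variant of smooth fictitious play for games with very many moves. The moves of player 1 are the vertices of a connected graph $G$. If his current move is $i$ and the empirical distribution of his opponent is $y$, he passes to a neighbor $j$ with probability

$$Q_y(i,j)=\min\Big\{\frac1{\deg i},\ \frac{e^{(U(j,y)-U(i,y))/\varepsilon}}{\deg j}\Big\},\tag{1}$$

and he keeps $i$ with the remaining probability. The invariant law of $Q_y$ is the logit best reply to $y$. Theorem 6.7 of BHS states that, for small $\varepsilon$, this strategy has small regret against every opponent.

The classical consistent procedures (Fudenberg and Levine [11], Hart and Mas-Colell [12]) make a fresh draw at every stage. Under (1) the moves form a path in $G$, so each of them reveals something about the next. This raises a question: *can a player who walks on a graph be consistent at all, and how outdated must his opponent's information be?*

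Let $r(k)$ be the least asymptotic regret that a walker on $G$ can guarantee when his moves are observed $k$ stages late. The usual repeated game is the case $k=1$. Define the *skeleton* of the game by joining two moves when they are the only best replies to some completely mixed $y$. For games without redundant moves we prove the following.

1. If $G$ contains the skeleton, then $r(k)=0$ for all $k\ge5D$, where $D$ is the largest diameter of a best-reply set. The lag does not otherwise depend on the payoffs, and conditional regret vanishes as well. In generic games $k=1$ suffices.
2. If one edge of the skeleton is missing, then $r(k)$ is of exact order $1/k$. In generic games
$$\lim_{k\to\infty}k\,r(k)=\max_{y}\ \max_{x\text{ best reply to }y}\ \sum_{i,j}x_ix_j\,c_y(i,j),$$
where $c_y(i,j)$ is the least total loss against $y$ along a path from $i$ to $j$.
3. Unless some move is dominant, the regret of strategy (1) stays bounded away from zero as $\varepsilon\to0$, for every graph and every fixed lag. Theorem 6.7 of BHS is therefore false as stated.
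4. On the hypercube $\{0,1\}^N$, the least lag that allows consistency for all affine payoffs lies between $N/2$ and $N/2+4\sqrt N+10$.

When the payoff sequence is fixed in advance, restrictions on movement are handled by changing course rarely or slowly; see Kalai and Vempala [14], Even-Dar et al. [8], and Arora et al. [1], who treat walks on a graph. Chakraborty et al. [7] study bandit learning by local moves on changing graphs. Against a reacting opponent, Mannor and Shimkin [15] show that the natural no-regret benchmark of a stochastic game may be unattainable. Information lags go back to the evasion games treated by Scarf and Shapley [18] and Ferguson [9], and Tsitsiklis and Xu [20] study a walker who hides his destination. In those problems the aim is to make a correct guess unlikely. Consistency requires more: the delayed past must have no effect at all on an expected payoff vector. We know of no earlier result on when this is possible.

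Section 2 sets out the model, and §3 reduces the problem to the construction of random walks. The two regimes are treated in §4 and §5. Section 6 returns to strategy (1). Section 7 deals with binary move sets, where we also give a version of smooth fictitious play that does work along edges.

## 2. General framework

Player 1 and his opponent have finite move sets $I$ and $L$, with $m=|I|$, and sets of mixed moves $X$ and $Y$. The payoff of player 1 is $U:I\times L\to\mathbb R$, with rows $U_i=U(i,\cdot)$ and $\|U\|=\max|U(i,l)|$. Functions of moves are extended multilinearly. Put

$$V(y)=\max_iU(i,y),\qquad a_y(i)=V(y)-U(i,y),\qquad \mathrm{BR}(y)=\{i:a_y(i)=0\}.$$

Let $G$ be a connected undirected graph on $I$. A *path* of length $T$ is a sequence $\gamma(0),\dots,\gamma(T)$ whose consecutive terms are equal or adjacent. A *walk* is a random infinite path $(W_t)_{t\ge1}$, and we write $\mathcal W_t=\sigma(W_1,\dots,W_t)$.

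The moves at stage $n$ are $i_n$ and $l_n$. Player 1 observes all past moves and may randomize privately. His strategy is a *$G$-strategy* if $(i_n)$ is always a path. The opponent has *lag* $k\ge1$ if $l_n$ is a function of $i_1,\dots,i_{n-k}$ and of a random seed $\zeta$ independent of player 1's randomization. With $\bar y_n$ the empirical distribution of $l_1,\dots,l_n$, the regret and the conditional regret are

$$e_n=V(\bar y_n)-\frac1n\sum_{t\le n}U(i_t,l_t),\qquad ce_n=\sum_i\max_j\frac1n\sum_{t\le n:\ i_t=i}\big(U(j,l_t)-U(i,l_t)\big)\ \ge e_n .$$

**Definition 2.1.** A strategy is *$\eta$-consistent at lag $k$* if $\limsup e_n\le\eta$ a.s. against every opponent with lag $k$. It is *consistent* if this holds with $\eta=0$, and *conditionally consistent* if $ce_n\to0$ a.s. against every such opponent. We let $r(k)$ be the infimum of the $\eta>0$ for which some $G$-strategy is $\eta$-consistent at lag $k$. The *critical lag* is $k^*=\inf\{k:r(k)=0\}$.

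Clearly $r$ is nonincreasing. Let $Y^\circ$ be the set of completely mixed $y$, and let $\mathcal B=\{\mathrm{BR}(y):y\in Y^\circ\}$. The *skeleton* is the graph on $I$ whose edges are the two-element members of $\mathcal B$.

**Hypothesis 2.2 (No redundant moves).** *No row $U_i$ with $i\in\bigcup\mathcal B$ is a convex combination of the other rows.*

This hypothesis is assumed only where stated. We call the game *nondegenerate* if, for every $y\in Y$, the rows $U_i$, $i\in\mathrm{BR}(y)$, restricted to the support of $y$, are affinely independent. Almost every $U$ is nondegenerate. Indeed, generically every matrix $(U(i,l)-U(i_0,l))_{i\in B\setminus\{i_0\},\,l\in S}$ has maximal rank. For $B=\mathrm{BR}(y)\ni i_0$ and $S=\operatorname{supp}y$ its columns are dependent, so its rows are independent.

**Lemma 2.3.** (i) *Under Hypothesis 2.2, each $B\in\mathcal B$ induces a connected subgraph of the skeleton. If moreover no move is a best reply to every $y$, the skeleton has an edge.*

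(ii) *A nondegenerate game satisfies Hypothesis 2.2, and each $B\in\mathcal B$ is a clique of its skeleton.*

*Proof.* (i) Let $B=\mathrm{BR}(y)$ with $y\in Y^\circ$. The rows $U_i$, $i\in B$, are the distinct vertices of a polytope. If $[U_i,U_j]$ is an edge of this polytope, exposed by $h\in\mathbb R^L$, then for small $s>0$ the normalization of $y+sh$ lies in $Y^\circ$ and has best-reply set $\{i,j\}$. The first claim follows because the graph of a polytope is connected.

If the skeleton has no edge, every $B\in\mathcal B$ is thus a singleton. Then $\mathrm{BR}$ is locally constant on $Y^\circ$, hence constant, and one move is a best reply to every $y$.

(ii) If $U_i$ with $i\in\mathrm{BR}(y)$ is a convex combination of other rows, the rows used are also best replies to $y$. This contradicts affine independence. The polytopes in (i) are now simplices. ∎

The skeleton may be very sparse. Under Hypothesis 2.2 it is planar when $|L|=3$, whatever the value of $m$.

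## 3. Approachability along walks

The first lemma applies Blackwell's argument [5] to epochs instead of stages, as Shimkin and Shwartz [19] and Milman [16] do in stochastic games.

**Lemma 3.1.** *Let $A:I\times L\to\mathbb R^d$ and $k\ge1$. Suppose there is a constant $K$ such that, for every probability vector $\lambda\in\mathbb R^d$, some walk $W$ and real numbers $\alpha_t$ satisfy*

$$\mathsf E\big[\langle\lambda,A(W_t,l)\rangle\mid\mathcal W_{t-k}\big]\le\alpha_t\quad(l\in L,\ t>k),\qquad \sup_n\sum_{t=k+1}^n\alpha_t\le K .$$

*Then there is a $G$-strategy under which the average of $A(i_t,l_t)$ converges a.s. to the negative orthant, against every opponent with lag $k$.*

*Proof.* Epoch $q$ has $m+q$ stages and ends at stage $n_q\sim q^2/2$. Let $S_q$ be the sum of the vector payoffs up to stage $n_q$.

At the start of epoch $q$, player 1 chooses $\lambda$ with $S_{q-1}^+=|S_{q-1}^+|_1\lambda$ and draws a fresh copy of the corresponding walk. He spends $m$ stages reaching $W_1$, by a route determined by his current move and $W_1$. He then plays $W_1,\dots,W_q$.

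Let $\mathcal G$ be generated by $\zeta$ and the earlier epochs. For $t>k$, the move played against $W_t$ is $\mathcal G\vee\mathcal W_{t-k}$-measurable. Hence $\mathsf E[\langle\lambda,S_q-S_{q-1}\rangle\mid\mathcal G]$ is bounded above by a constant. Now use $\|(u+v)^+\|^2\le\|u^++v\|^2$, together with $\|S_{q-1}\|=O(q^2)$ and $\|S_q-S_{q-1}\|=O(q)$. This gives

$$\mathsf E\|S_q^+\|^2\le\mathsf E\|S_{q-1}^+\|^2+O(q^2).$$

So $\mathsf E\|S_q^+/n_q\|^2=O(1/q)$, and $S_q^+/n_q\to0$ a.s. along the perfect squares $q=j^2$. Since $n_{(j+1)^2}/n_{j^2}\to1$ and $A$ is bounded, the convergence extends to all stages. ∎

**Theorem 3.2.** *For every game and every $k$, the following are equivalent:*

(a) *$r(k)=0$;*

(b) *for every $x\in X$ there is a walk with $\mathsf E[U(W_t,l)\mid\mathcal W_{t-k}]\ge U(x,l)$ for all $l\in L$ and $t>k$;*

(c) *some $G$-strategy is consistent at lag $k$.*

*Proof.* Lemma 3.1 with $A(i,l)=(U(j,l)-U(i,l))_{j\in I}$ shows that (b) implies (c). Clearly (c) implies (a).

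Assume (a). It suffices to prove (b) when $x$ is not weakly dominated. Such an $x$ is a best reply to some $y\in Y^\circ$ (Arrow et al. [2]). Let $y_{\min}=\min_ly_l$, and fix a $G$-strategy that is $\eta$-consistent at lag $k$.

Define an opponent recursively. His rules before stage $t$ determine the law of $(i_1,\dots,i_t)$, and hence

$$v_t(l)=\mathsf E[U(i_t,l)-U(x,l)\mid i_1,\dots,i_{t-k}].$$

Let $l_t$ minimize $v_t$. This opponent has lag $k$. Since $\langle v_t,y\rangle\le0$, we have $y_{\min}\|v_t\|_\infty\le-v_t(l_t)$, and therefore

$$\mathsf Ee_n\ge\frac1n\sum_{t\le n}\mathsf E\big[U(x,l_t)-U(i_t,l_t)\big]\ge\frac{y_{\min}}n\sum_{t\le n}\mathsf E\|v_t\|_\infty .$$

As $e_n$ is bounded, Fatou's lemma gives $n\ge1/\eta$ with $\mathsf Ee_n\le2\eta$. Let $s$ be uniform on $\{0,\dots,n-1\}$ and independent of the play, and put $W_t=i_{s+t}$. For $t>k$ and any $F:I^{t-k}\to[-1,1]$,

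$$\Big|\mathsf E\big[F(W_1,\dots,W_{t-k})\big(U(W_t,l)-U(x,l)\big)\big]\Big|\le\frac{2\eta}{y_{\min}}+2\|U\|t\eta .$$

Let $\eta\to0$ and take a weak limit point of these laws on the compact space of infinite paths. The limit satisfies (b) with equality. ∎

## 4. Consistency at a finite lag

A walker can imitate independent draws by traveling between independent destinations. Two difficulties arise. The opponent may know when the player is traveling, and the intermediate moves distort the intended distribution. We remove the first with a random clock and the second with a fixed point.

### 4.1. A random clock

**Lemma 4.1.** *Let $T\ge1$ and $x\in X$. For $i,j$ in the support of $x$, let $\gamma_{ij}$ be a possibly random path of length $T$ from $i$ to $j$. Put*

$$\nu(x)=\frac x2+\frac1{2T}\sum_{i,j}x_ix_j\sum_{s=0}^{T-1}\operatorname{law}\big(\gamma_{ij}(s)\big).\tag{2}$$

*There is a walk such that each $W_t$ has law $\nu(x)$ and is independent of $\mathcal W_{t-5T}$.*

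*Proof.* We index time by $\mathbb Z$ and call $[2Tb,2T(b+1))$ *block* $b$. Take independent variables $\xi_b$, uniform on the two-point set $\{0,T\}$ for even $b$ and on $\{0,\dots,T-1\}$ for odd $b$. Define departure times

$$\tau_b=2Tb+\xi_{b-1}+\xi_b .$$

Then $\tau_b$ is uniform on block $b$, and $\tau_{b+1}-\tau_b=2T+\xi_{b+1}-\xi_{b-1}\ge T$.

Independently, take i.i.d. destinations $Z_b$ with law $x$. Trip $b$ leaves $Z_{b-1}$ at time $\tau_b$ and follows a copy of $\gamma_{Z_{b-1}Z_b}$ generated from a fresh seed. The walk then waits at $Z_b$ until $\tau_{b+1}$.

Every integer is a departure time with probability $1/(2T)$. The events "$t-s$ is a departure time," for $0\le s<T$, are disjoint. If none of them occurs, the walk is waiting at a destination. So $W_t$ has law (2).

Let $\omega_b$ consist of $\xi_b$, $Z_b$, and the seed of trip $b$. The $\omega_b$ are independent. For $t$ in block $b$, the variable $W_t$ is a function of $\omega_{b-2},\omega_{b-1},\omega_b$. If $t$ is in the first half of the block, then $t-5T$ lies in a block of index at most $b-3$, which gives independence. If $t$ is in the second half, trip $b-1$ is over and $W_t$ depends only on $\omega_{b-1},\omega_b$. In this case $t-5T$ lies in a block of index at most $b-2$, and independence holds again. ∎

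### 4.2. A fixed point

Let $X_{\mathcal B}$ be the compact set of mixed moves supported in some member of $\mathcal B$. Call a map $\nu:X_{\mathcal B}\to X$ *faithful* if it is continuous and if, for every $B\in\mathcal B$, $\nu(x)$ is supported in $B$ whenever $x$ is.

The next argument adapts the fixed-point method used for calibration by Kakade and Foster [13] and Foster and Hart [10]. What matters here is that it tolerates any faithful distortion, however large.

**Lemma 4.2.** *Let $\nu$ be faithful. Let $g:I\times L\to\mathbb R$ satisfy $g(i,y)\le0$ whenever $i\in\mathrm{BR}(y)$. Then some $x\in X_{\mathcal B}$ satisfies $g(\nu(x),l)\le0$ for all $l\in L$.*

*Proof.* Fix $\delta\in(0,1)$ and $y_0\in Y^\circ$, and let $Y_\delta=(1-\delta)Y+\delta y_0\subset Y^\circ$. We claim that for some $\varepsilon>0$, each $y\in Y_\delta$ admits $y'\in Y_\delta$ with

$$|y-y'|_1\le\delta,\qquad\{i:a_y(i)<\varepsilon\}\subset\mathrm{BR}(y').\tag{3}$$

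Otherwise take a convergent sequence of counterexamples $y$ with $\varepsilon\to0$. Its limit serves as $y'$ for all late terms, a contradiction.

Let $x(y)$ be the probability vector proportional to $((\varepsilon-a_y(i))^+)_{i\in I}$. It is continuous in $y$, and it belongs to $X_{\mathcal B}$ by (3). Kakutani's theorem gives a point $y\in Y_\delta$ that maximizes $z\mapsto g(\nu(x(y)),z)$ over $Y_\delta$.

Write $\mu=\nu(x(y))$. With $y'$ as in (3), $\mu$ is supported in $\mathrm{BR}(y')$, so $g(\mu,y')\le0$. Consequently

$$g(\mu,z)\le g(\mu,y)\le\delta\|g\|\qquad(z\in Y_\delta).$$

Each pure move $l$ is within distance $2\delta$ of $Y_\delta$, so $g(\mu,l)\le3\delta\|g\|$. Let $\delta\to0$ and use the compactness of $X_{\mathcal B}$. ∎

### 4.3. Conditional consistency

**Theorem 4.3.** *Suppose that every $B\in\mathcal B$ induces a connected subgraph of $G$, of diameter at most $D$, where $D\ge1$. Then some $G$-strategy is conditionally consistent at lag $5D$. If $D=1$, some $G$-strategy is conditionally consistent at lag $1$.*

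*Proof.* If $\mathrm{BR}(y)$ and $\mathrm{BR}(y')$ meet, their intersection is $\mathrm{BR}((y+y')/2)$. So two moves $i,j$ that lie in a common member of $\mathcal B$ lie in a smallest one. Choose a path $\gamma_{ij}$ of length $D$ inside that member.

With $T=D$, formula (2) now defines a faithful map, and Lemma 4.1 provides the walks, with $k=5D$. If $D=1$, take instead $\nu(x)=x$, $k=1$, and i.i.d. variables $W_t$ with law $x$. They form a walk because the support of $x$ is a clique.

Consider the vector payoff

$$A(i,l)=\big(\mathbf 1_{\{i=j\}}(U(j',l)-U(j,l))\big)_{j,j'\in I}.$$

For $\lambda\ge0$, the function $g=\langle\lambda,A\rangle$ satisfies the assumption of Lemma 4.2. The walk associated with the resulting $x$ has

$$\mathsf E[g(W_t,l)\mid\mathcal W_{t-k}]=g(\nu(x),l)\le0 .$$

Lemma 3.1 applies with $\alpha_t=0$ and gives $ce_n\to0$ a.s. ∎

**Remark.** By Lemma 2.3(ii), in almost every finite game each player has a conditionally consistent strategy that walks on his skeleton, with no extra lag. (The skeleton is connected on $\bigcup\mathcal B$, since $Y^\circ$ is connected, so the routes in Lemma 3.1 can be taken in it.) If all players use such strategies, the empirical distribution of play converges a.s. to the set of correlated equilibria.

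## 5. The cost of a missing edge

Let $c_y(i,j)$ be the minimum of $\sum_sa_y(\gamma(s))$ over all paths $\gamma$ from $i$ to $j$, endpoints included. The minimum is attained on a path without repetitions, so $c_y$ is continuous in $y$. Define

$$\kappa=\max\{c_y(x,x):\ x\in X,\ y\in Y,\ a_y(x)=0\},\qquad c_y(x,x)=\sum_{i,j}x_ix_jc_y(i,j).\tag{4}$$

### 5.1. Lower bound

The opponent stays close to $y$ and places bets of size about $1/k$ on the last move he has seen. The bets are chosen so that the player never gains more by traveling than the travel costs.

**Proposition 5.1.** *Let $y\in Y$ and $B=\mathrm{BR}(y)$. Assume that the rows $U_i$, $i\in B$, restricted to the support of $y$, are affinely independent. For every $x$ supported in $B$ there is a constant $C$ such that, for every $k$, an opponent with lag $k$ forces*

$$\liminf e_n\ge\frac{c_y(x,x)}{k+C}\quad\text{a.s.}$$

*against every $G$-strategy.*

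*Proof.* Write $a=a_y$ and $c=c_y$, and set

$$\varphi(i,j)=c(i,j)-c(i,x)+c(j,x)-c(x,x).$$

Then $\varphi(i,x)=0$ for every $i$.

Fix $i\in B$. By affine independence there is $h_i\in\mathbb R^L$, vanishing off the support of $y$, such that $U(j,h_i)-\varphi(i,j)$ is constant in $j\in B$. After subtracting a multiple of $y$, we may assume that the coordinates of $h_i$ sum to zero. Averaging against $x$ shows that the constant is $U(x,h_i)$.

Put $h_i=0$ for $i\notin B$, and let $\psi(i,j)=U(j,h_i)-U(x,h_i)$. Then $\psi=\varphi$ on $B\times B$. Since $a>0$ outside $B$, there is $C_0\geq 0$ with

$$\psi(i,j)\le\varphi(i,j)+C_0\big(a(i)+a(j)\big)\qquad(i,j\in I).\tag{5}$$

Choose $C\ge1+2C_0$ so large that $y+h_i/C\in Y$ for all $i$, and let $\theta=1/(k+C)$. At stage $t>k$ the opponent draws $l_t$ from $y+\theta h_{i_{t-k}}$. By the strong law for bounded martingale differences, almost surely

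$$ne_n\ge\sum_{t\le n}\big(U(x,l_t)-U(i_t,l_t)\big)=\sum_{t\le n}a(i_t)-\theta\sum_{t=k+1}^n\psi(i_{t-k},i_t)+o(n).$$

The moves form a path, so $c(i_{t-k},i_t)\le\sum_{s=t-k}^ta(i_s)$. The terms $c(i_t,x)-c(i_{t-k},x)$ telescope. Hence (5) gives

$$\sum_{t=k+1}^n\psi(i_{t-k},i_t)\le(k+1+2C_0)\sum_{t\le n}a(i_t)-n\,c(x,x)+O(1).$$

Since $\theta(k+1+2C_0)\le1$, we obtain $ne_n\ge n\theta\,c(x,x)+o(n)$. ∎

### 5.2. Upper bound

The player now draws a new destination about every $k$ stages, and conceals his departure within a window of $\sqrt k$ stages.

**Proposition 5.2.** *In every game, $\limsup_{k\to\infty}k\,r(k)\le\kappa$.*

*Proof.* We first choose the routes. For $T\ge2m$, let $c^T_y(i,j)$ be the minimum of $\sum_{s<T}a_y(\gamma(s))$ over the paths of length $T$ from $i$ to $j$. A path may wait at a best reply, or it may go to $j$ and wait there. These two choices give

$$c_y^T(i,j)\le4m\|U\|,\qquad c_y^T(i,j)\le c_y(i,j)+Ta_y(j).\tag{6}$$

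Let $\kappa_T$ be the maximum of $c_y^T(x,x)-Ta_y(x)$ over $X\times Y$, attained at $(x_T,y_T)$. Taking for $x$ a pure best reply shows that $\kappa_T\ge0$. So the first bound in (6) gives $a_{y_T}(x_T)\to0$, and the second gives $\kappa_T\le c_{y_T}(x_T,x_T)$. By compactness and continuity,

$$\limsup_{T\to\infty}\kappa_T\le\kappa.\tag{7}$$

Fix $T$ and $x\in X$. Consider the finite zero-sum game in which the minimizer chooses a path $\gamma_{ij}$ of length $T$ for each pair $(i,j)$, the maximizer chooses $l$, and the payoff is

$$\sum_{i,j}x_ix_j\sum_{s<T}\big(U(x,l)-U(\gamma_{ij}(s),l)\big).$$

Against a mixed move $y$ the minimum is $c_y^T(x,x)-Ta_y(x)\le\kappa_T$. By the minimax theorem there are random paths $\gamma_{ij}$ such that

$$\sum_{s<T}f_s(l)\le\kappa_T\quad(l\in L),\qquad\text{where } f_s(l)=U(x,l)-\sum_{i,j}x_ix_j\,\mathsf EU(\gamma_{ij}(s),l).$$

We next choose the timetable. Let $M=\lfloor\sqrt k\rfloor$ and $P=k-M-T$, with $k$ so large that $M\ge T$ and $P\ge M+T$. Use independent destinations $Z_b$ and trips as in Lemma 4.1, but let trip $b$ leave at time $Pb+\xi_b$, where the $\xi_b$ are independent and uniform on $\{0,\dots,M-1\}$.

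Let $t=Pb+u$ with $0\le u<P$. If $u<M+T$, then $W_t$ depends only on $\omega_{b-1},\omega_b$, and $t-k<P(b-1)$. Otherwise $W_t=Z_b$ and $t-k<Pb$. In both cases $W_t$ is independent of $\mathcal W_{t-k}$. Moreover,

$$U(x,l)-\mathsf EU(W_t,l)=\frac1M\sum_{\substack{0\le s<T\\0\le u-s<M}}f_s(l).$$

Let $\beta_t$ be the maximum of this expression over $l$. The sum has all $T$ terms for at most $M$ values of $u$, and it is nonempty but incomplete for at most $2T$ values. So the sum of $\beta_t$ over a period is at most $P\alpha$, where

$$\alpha=\frac{\kappa_T+4\|U\|T^2/M}{P}.$$

The partial sums of $\beta_t-\alpha$ are therefore bounded above, uniformly in $x$. Lemma 3.1, with $A(i,l)=(U(j,l)-U(i,l)-\alpha)_{j\in I}$ and $\lambda=x$, gives $r(k)\le\alpha$. Hence $\limsup k\,r(k)\le\kappa_T$, and (7) concludes the proof. ∎

### 5.3. The dichotomy

**Theorem 5.3.** *Assume Hypothesis 2.2.*

(i) *If $G$ contains the skeleton, some $G$-strategy is conditionally consistent at lag $5D$, where $D\ge1$ bounds the diameters of the subgraphs of $G$ induced by the members of $\mathcal B$. In a nondegenerate game, lag $1$ suffices.*

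(ii) *Otherwise there are constants $c,C>0$ such that $c/k\le r(k)\le C/k$ for all $k$.*

(iii) *In a nondegenerate game, $\lim k\,r(k)=\kappa$.*

*Proof.* Part (i) follows from Lemma 2.3 and Theorem 4.3.

For (ii), let $\mathrm{BR}(y)=\{i,j\}$ with $y\in Y^\circ$ and with $i,j$ not adjacent in $G$. The rows $U_i$ and $U_j$ are distinct, hence affinely independent. Every path from $i$ to $j$ visits a third move, so $c_y(i,j)>0$. Proposition 5.1, with $x$ uniform on $\{i,j\}$, gives the lower bound. Proposition 5.2 gives the upper bound.

For (iii), apply Proposition 5.1 to a maximizer in (4), and use Proposition 5.2. ∎

**Example.** Take matching pennies with payoffs $0$ and $1$. Suppose that, to change sides, player 1 must pass through a third move that always pays $0$. Then $r(k)\sim1/(4k)$.

## 6. Pairwise comparison of payoffs

We now examine strategy (1). A first counterexample to Theorem 6.7 of BHS uses the alternating sequence classically played against fictitious play.

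**Example 6.1.** Let $I=L=\{1,2\}$ and $U(i,l)=\mathbf 1_{\{i=l\}}$, and let the opponent play $1,2,1,2,\dots$ After a stage with payoff $0$, the other move is at least as good against $\bar y_n$. The player therefore switches with probability one and gets $0$ again. After an odd stage $n$ with payoff $1$, he keeps his move with probability $1-e^{-1/(\varepsilon n)}$, and he then gets $0$. These probabilities are not summable. So almost surely his payoff is eventually $0$, and $e_n\to1/2$ for every $\varepsilon$.

This example exploits the periodicity of the chain. An opponent who observes the moves, however late, does not need periodicity.

**Theorem 6.2.** *Assume Hypothesis 2.2 and that no move is a best reply to every $y$. For every connected $G$ and every $k$ there are $\eta,\varepsilon_0>0$ such that, for all $\varepsilon<\varepsilon_0$, some opponent with lag $k$ forces $\liminf e_n\ge\eta$ a.s. against strategy (1).*

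*Proof.* By Lemma 2.3 there is $y\in Y^\circ$ with $\mathrm{BR}(y)=\{i,j\}$, $i\ne j$. If $i$ and $j$ are not adjacent, Proposition 5.1 applies. Suppose that they are adjacent.

The vector $U_j-U_i$ is nonzero and orthogonal to $y$, so it is not constant. Hence some $h\in\mathbb R^L$ with zero sum satisfies $U(j,h)-U(i,h)=1$. For $u\in\mathbb R$ and small $\varepsilon$, put $y_\varepsilon=y+\varepsilon uh$. The probabilities

$$p=Q_{y_\varepsilon}(i,j)=\min\Big\{\frac1{\deg i},\frac{e^u}{\deg j}\Big\},\qquad q=Q_{y_\varepsilon}(j,i)=pe^{-u}$$

do not depend on $\varepsilon$, and $p+q$ is not constant in $u$. Fix $u$ such that $\lambda=1-p-q\ne0$.

Let $f$ be the indicator function of $j$. Fix $\delta\neq0$, of the same sign as $\lambda^k$, with $y\pm\delta h\in Y^\circ$. For small $\varepsilon$, the opponent draws $l_n$, $n>k+1$, from

$$y_\varepsilon+\delta\big(f(i_{n-k-1})-f(i_{n-k})\big)h .$$

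The perturbations telescope, so $\bar y_n\to y_\varepsilon$ and $Q_{\bar y_n}\to Q_{y_\varepsilon}$ a.s.

By the martingale strong law, almost surely every limit point of the empirical distribution of the words $(i_{n-k-1},\dots,i_n)$ is the law of a stationary Markov chain $(W_0,\dots,W_{k+1})$ with kernel $Q_{y_\varepsilon}$. This kernel is irreducible, so the limit is unique. Applying the strong law to the payoffs as well, we get

$$\lim_n e_n=\mathsf E\,a_{y_\varepsilon}(W_{k+1})+\delta\,\mathsf E\big[(f(W_1)-f(W_0))\,U(W_{k+1},h)\big]\quad\text{a.s.}$$

The first term is nonnegative. As $\varepsilon\to0$, the logit law concentrates on $\{i,j\}$, and the chain converges in law to the stationary two-state chain with transition probabilities $p$ and $q$. On $\{i,j\}$ we have $U(\cdot,h)=U(i,h)+f$, and the covariance of $f(W_0)$ and $f(W_s)$ in that chain is $\lambda^spq/(p+q)^2$. The second term therefore tends to

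$$\delta\,\frac{pq}{(p+q)^2}\,(\lambda^k-\lambda^{k+1})=\frac{|\delta|\,|\lambda|^k\,pq}{p+q}>0.\qquad∎$$

**Remark.** The argument given in BHS averages out the Markov noise. In the payoff $U(i_{n+1},l_{n+1})$ this step fails when $l_{n+1}$ is correlated with the state of the chain. Their Theorem 6.6, on smooth fictitious play with a fresh draw at every stage, is not affected.

## 7. Binary move sets

BHS motivate strategy (1) by move sets of size $2^N$. In this section $I\subset\{0,1\}^N$ has at least two points, $U(i,l)$ is affine in $i$, and $G$ contains the edges of the polytope $\operatorname{conv}I$. Let $H\le N$ be the largest Hamming distance between two moves. The *coordinate game* is the one in which $L$ consists of the $2N$ signed unit coordinate vectors and $U(i,l)=\langle i,l\rangle$.

### 7.1. Order of the critical lag

The next lemma is a version of Naddef's argument [17] on the diameter of $0/1$ polytopes.

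**Lemma 7.1.** *For every linear form $\theta$ and all $i,j\in I$, there is a path from $i$ to $j$ of length at most $|i-j|_1$ along which $\theta\ge\min\{\theta(i),\theta(j)\}$.*

*Proof.* By symmetry, suppose $\theta(i)\le\theta(j)$ and $i\ne j$. The moves that agree with $i$ and $j$ wherever these two agree are the vertices of a face of $\operatorname{conv}I$. The vector $j-i$ is a nonnegative combination of the edge directions of this face at $i$. So some neighbor $i'$ of $i$ in the face has $\theta(i')\ge\theta(i)$. Since $|i'-j|_1<|i-j|_1$, induction applies. ∎

**Corollary 7.2.** *Some $G$-strategy is conditionally consistent at lag $5H$. In the coordinate game, if each edge of $G$ changes at most $s$ coordinates, then $H/(2s)\le k^*\le5H$.*

*Proof.* Lemma 7.1 shows that Theorem 4.3 applies with $D=H$. For the lower bound, let $p$ be the midpoint of two moves at distance $H$. If $r(k)=0$, Theorem 3.2 gives a walk with $\mathsf E[W_t\mid\mathcal W_{t-k}]=p$. Then

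$$sk\ge\mathsf E\big[|W_t-W_{t-k}|_1\mid\mathcal W_{t-k}\big]\ge|p-W_{t-k}|_1\ge H/2.\qquad∎$$

### 7.2. Smooth fictitious play along edges

Logit best replies can still be used if the transitions (1) are replaced by suitable trips. This gives the usual rate $n^{-1/2}$.

**Theorem 7.3.** *Let $U$ take values in $[0,1]$. For every horizon $n$ there is a $G$-strategy such that, against every opponent with lag $12H$,*

$$\mathsf Ee_n\le10\sqrt{H\log m/n}.$$

*Proof.* Let $T=2H$. Given $i$, $j$, and $\theta$, extend the path of Lemma 7.1 to length $T$ by waiting at the endpoint where $\theta$ is larger. The average of $\theta(\gamma(s))$ over $s<T$ is then at least $(\theta(i)+\theta(j))/2$. By separation, $(i+j)/2$ lies in the convex hull of the time averages of the paths of length $T$ from $i$ to $j$. So there are random paths with

$$\mathsf E\,\frac1T\sum_{s<T}\gamma_{ij}(s)=\frac{i+j}2 .$$

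With these paths, (2) satisfies $U(\nu(x),l)=U(x,l)$ for all $x$ and $l$.

Let $x_t(i)$ be proportional to $\exp(\beta\sum_{s<t}U(i,l_s))$, with $x_t$ uniform for $t\le1$. Since $x_{t+1}\ge e^{-\beta}x_t$, consecutive terms differ by at most $\beta$ in total variation. Player 1 follows the construction of Lemma 4.1, except that he draws $Z_b$ from $x_{2Tb}$ with a fresh seed.

Let $\mathcal H_b$ be generated by $\zeta$ and by all his clock variables and seeds of index at most $b$. His moves up to the end of block $b$ are $\mathcal H_b$-measurable. The lag equals three blocks, so the opponent's moves up to the end of block $b$ are $\mathcal H_{b-3}$-measurable.

Fix $t$ in block $b$ and condition on $\mathcal H_{b-3}$. Then $l_t$ and $x_t$ are known. The destinations $Z_{b-2},Z_{b-1},Z_b$ are independent of each other and of the clock variables and trip seeds that determine $i_t$. Their laws are within $12H\beta$, $8H\beta$, and $4H\beta$ of $x_t$. If all three had law $x_t$, the move $i_t$ would have law $\nu(x_t)$. Therefore

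$$\mathsf EU(i_t,l_t)\ge\mathsf EU(x_t,l_t)-24H\beta .$$

For every sequence $(l_t)$, exponential weights satisfy $nV(\bar y_n)-\sum_{t\le n}U(x_t,l_t)\le(\log m)/\beta+n\beta/8$ (Cesa-Bianchi and Lugosi [6, Theorem 2.2]). Hence $\mathsf Ee_n\le(\log m)/(n\beta)+25H\beta$, and it remains to optimize $\beta$. ∎

### 7.3. The hypercube

On the hypercube, resampling the coordinates in turn gives consistency at lag $N$. About half of that lag is both necessary and sufficient.

**Theorem 7.4.** *Let $I=\{0,1\}^N$, and let $G$ join the moves that differ in one coordinate. For every affine payoff,*

$$k^*\le N/2+4\sqrt N+10 .$$

*In the coordinate game, $k^*\ge N/2$.*

*Proof.* The lower bound is in Corollary 7.2. For the upper bound, by Theorem 3.2 it suffices to construct, for each $p\in[0,1]^N$, a walk with $\mathsf E[W_t\mid\mathcal W_{t-k}]=p$. Put $h=\lceil\sqrt N\rceil$ and $M=h+4$, and split the coordinates into $q=\lceil N/(2h)\rceil$ groups of size at most $2h$.

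*Resampling one group.* Restrict all vectors to one group, and define

$$\rho(u,v)=\sum_a\big(u_a(1-v_a)+v_a(1-u_a)\big).$$

This is the Hamming distance on vertices. It is affine in each argument, with coefficients in $[-1,1]$, and $\rho(p,p)\le h$. Call a vertex $u$ *good* if $\rho(p,u)\le h+2$.

We round as in Beck and Fiala [3]. Given a vertex $u$, consider the points $z$ of the unit cube with $\rho(p,z)=\rho(p,p)$ and $\rho(u,z)=\rho(u,p)$. They form a polytope that contains $p$ and whose extreme points have at most two fractional coordinates. Draw an extreme point with mean $p$, and round its fractional coordinates without bias. Rounding changes each of the two affine functions by at most $2$. The resulting vertex $v$ therefore has mean $p$ and is always good. If $u$ is good, it also satisfies $\rho(u,v)\le M$.

*The walk.* Start each group at a good vertex. Divide time into windows of $M$ stages, and assign the windows to the groups cyclically. At the start of a window, if the active group is at $u$, draw a target $v$ as above. Flip the coordinates where $u$ and $v$ differ at distinct stages of the window, chosen by a uniformly random injection. Given the earlier windows and $v$, the expected state of the group at the $s$th stage of the window is $(1-s/M)u+(s/M)v$.

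Let $k=(q+1)M$, and let $t>k$ lie in window $w$. The vertices $u$ and $v$, and the current states of the other groups, are the targets drawn in windows $w-q,\dots,w$. Each of them has conditional mean $p$ given the windows before $w-q$. Those earlier windows determine $W_1,\dots,W_{t-k}$. Hence $\mathsf E[W_t\mid\mathcal W_{t-k}]=p$. Finally,

$$k\le\Big(\frac N{2h}+2\Big)(h+4)\le\frac N2+4\sqrt N+10.\qquad∎$$

## 8. Concluding remarks

Having the right invariant law does not make a walk consistent. What is needed is that the expected payoff vector forget the past exactly after a bounded time. The skeleton determines whether this can be achieved without leaving the best-reply sets.

Three points are left open. We have determined the order of a finite critical lag only for nondegenerate games and for the coordinate games of §7 with bounded $s$; in general $5D$ is only an upper bound. In degenerate games, the limit of $k\,r(k)$ is not identified, and redundant moves are not covered by the dichotomy. Finally, the strategy of Theorem 4.3 uses a fixed point, and we make no claim about the cost of computing it.
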